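\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\bi}{\mathbf{i}}

\title[Missing data matrices]{A short proof of the density criterion for missing data matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A missing data matrix is obtained from a random matrix by replacing a deterministic set of entries with zeros. Consider independent real iid, elliptic or covariance models whose entries have mean zero, variance one and uniformly bounded moments of each order. Adhikari and Ahir showed that these keep their free circular, elliptic or Mar\v{c}enko--Pastur limits in $*$-distribution exactly when the proportion of missing entries tends to zero. We give a short proof, based on the observation that one missing entry changes a normalized mixed moment by $O(n^{-2})$. No theorem on random matrices is quoted, and the pattern of missing entries need not be symmetric in the elliptic case. In the covariance case, where the ratio of the dimensions tends to a positive constant, the criterion concerns freeness together with the Mar\v{c}enko--Pastur marginals: we show that freeness alone does not imply it.
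\end{abstract}

\maketitle

\section{Introduction}

Voiculescu \cite{V} discovered that large independent Gaussian matrices behave like free variables, and Dykema \cite{D} removed the Gaussian hypothesis. Sample covariance matrices obey the law of Mar\v{c}enko and Pastur \cite{MP}, and independent Wishart matrices are asymptotically free as well; see \cite{CC}. Adhikari and Bose \cite{AB} obtained the corresponding results for \emph{elliptic} matrices, in which an entry may be correlated with its mirror image in the diagonal. For entries with unequal variances we refer to Shlyakhtenko \cite{S} and Zhu \cite{Z}.

Adhikari and Ahir \cite{AA} asked which entries can be erased without affecting these limits. Let $X$ be a random matrix and let $D$ be a \emph{mask}, that is, a deterministic matrix of zeros and ones. The entrywise product $D\odot X$ is a \emph{missing data matrix}. Under Assumption \ref{assu} below, their answer is the same for iid, elliptic and covariance matrices: the limit survives if and only if the proportion of ones in each mask tends to $1$. See Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}. One clause of their covariance theorem needs a correction, which is explained after Theorem \ref{thm3}.

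The proof in \cite{AA} carries the mask through the whole moment computation, once for each model. Results from \cite{AB} and \cite{NS} reduce a trace to pair partitions, and then to non-crossing ones. Five lemmas estimate the remaining sums of mask entries, by constructing nested sets of nearly full rows and columns and eliminating one index at a time. The covariance case also uses the Mar\v{c}enko--Pastur theorem and the freeness of Wishart matrices.

In this article we remove the mask before computing anything. The expected trace of a word of length $k$ has $O(n^{k/2+1})$ non-zero terms, a mask merely deletes some of them, and a given entry occurs in only $O(n^{k/2-1})$ of them. This is Lemma \ref{lem1}. Its proof is one paragraph, it covers all three models, and it replaces the five lemmas of \cite{AA}. What remains is the known case with no missing entries. We prove that case too, so the only result we import is the textbook recursion for the moments of the limiting free variables.

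The expansion in closed walks and its reduction to trees (Lemma \ref{lem2}) are classical. They go back to Wigner \cite{W}; see \cite[Section 2.1]{AGZ}. Apart from \cite{AA} and \cite{AB}, the closest work is \cite{Z}, where the moments of a single Hermitian or Gram matrix with a variance profile are reduced to tree densities and then treated by graph limit theory. Lemma \ref{lem1} is a union bound in the spirit of the counting lemma of that theory \cite{LS}, applied directly to the trace. Exceptional sets of size $o(n^2)$ are also discarded in the moment computation of \cite{SS}, for a different purpose.

Section \ref{sec2} fixes the terminology and Section \ref{sec3} states the theorems. Square matrices are treated in Section \ref{sec4} and covariance matrices in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}

We write $[n]=\{1,\dots,n\}$ and follow \cite{NS} for $*$-probability spaces $(\mathcal A,\varphi)$ and freeness. For an $n\times n$ random matrix $A$, put $\varphi_n(A)=n^{-1}\E\Tr A$. Given $n\times n$ random matrices $A_1,\dots,A_m$ for each $n$, the notation $(A_1,\dots,A_m)\xrightarrow{*}(a_1,\dots,a_m)$ means that
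\[
\varphi_n(A_{\tau_1}^{\epsilon_1}\cdots A_{\tau_k}^{\epsilon_k})\longrightarrow
\varphi(a_{\tau_1}^{\epsilon_1}\cdots a_{\tau_k}^{\epsilon_k})
\]
for all $k\ge1$, $\tau_r\in[m]$ and $\epsilon_r\in\{1,*\}$. The matrices are \emph{asymptotically free} when they have such a limit with $a_1,\dots,a_m$ free.

Let $s,s'$ be free semi-circular variables of mean zero and variance one. For $\rho\in[-1,1]$, the variable
\[
e=\sqrt{\tfrac{1+\rho}{2}}\,s+i\sqrt{\tfrac{1-\rho}{2}}\,s'
\]
is \emph{elliptic with parameter $\rho$}, and it is \emph{circular} when $\rho=0$. Its second moments are
\begin{equation}\label{eq:second}
\varphi(ee^*)=\varphi(e^*e)=1,\qquad \varphi(ee)=\varphi(e^*e^*)=\rho .
\end{equation}
For $y>0$, the \emph{Mar\v{c}enko--Pastur law} $\MP_y$ has an atom of mass $\max(0,1-1/y)$ at zero and density $\sqrt{4y-(x-1-y)^2}/(2\pi xy)$ on $|x-1-y|\le2\sqrt y$. Its mean is $1$. The \emph{expected empirical spectral distribution} (EESD) of a Hermitian random matrix is the law of an eigenvalue chosen uniformly at random, counting multiplicity.

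A \emph{plane tree} is a rooted tree in which the children of each vertex are ordered. Its \emph{tour} is the depth-first walk from the root back to the root, which crosses each edge once in each direction. We use the following notation.
\begin{itemize}
\item $\mathcal T_k$ is the set of plane trees whose tour has $k$ steps. These have $k/2+1$ vertices, and $\mathcal T_k$ is empty for odd $k$.
\item $(r,s)\in T$ means that steps $r<s$ of the tour of $T$ cross the same edge.
\item $a(T)$ is the number of vertices of $T$ at even depth, including the root.
\end{itemize}
Empty products equal $1$.

\section{Main results}\label{sec3}

All matrices depend on their dimensions, which we omit from the notation. The hypothesis on the entries is that of \cite{AA}.

\begin{assu}\label{assu}
The matrix $X=(x_{ij})$ is real and of size $p\times n$. When its entries are grouped according to the unordered pair $\{i,j\}$, the groups are independent. We have $\E x_{ij}=0$ and $\E x_{ij}^2=1$, and $\E x_{ij}x_{ji}=\rho$ whenever $i\ne j$ and both entries exist. For each $k\geq 1$ there is a constant $B_k$, independent of $i,j,p,n$, such that $\E|x_{ij}|^k\le B_k$.
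\end{assu}

Throughout, $m\ge1$ is fixed and $p,n\to\infty$ with $p/n\to y\in(0,\infty)$. The matrices $X_1,\dots,X_m$ are independent and satisfy Assumption \ref{assu} with fixed parameters $\rho_1,\dots,\rho_m$. The masks $D_1,\dots,D_m$ are arbitrary, and
\[
Y_l=D_l\odot X_l,\qquad \delta_l=\frac1{np}\sum_{i,j}D_l(i,j).
\]
The statements of \cite{AA} about a single matrix are the case $m=1$.

\begin{thm}\label{thm1}
Let $p=n$, $\rho_1=\dots=\rho_m=0$ and $A_l=n^{-1/2}Y_l$. Let $c_1,\dots,c_m$ be free circular variables. Then $(A_1,\dots,A_m)\xrightarrow{*}(c_1,\dots,c_m)$ if and only if $\delta_l\to1$ for every $l\in[m]$.
\end{thm}

The next theorem appears in \cite{AA} for symmetric masks. Without that restriction it contains Theorem \ref{thm1}.

\begin{thm}\label{thm2}
Let $p=n$ and $A_l=n^{-1/2}Y_l$. Let $e_1,\dots,e_m$ be free elliptic variables with parameters $\rho_1,\dots,\rho_m$. Then $(A_1,\dots,A_m)\xrightarrow{*}(e_1,\dots,e_m)$ if and only if $\delta_l\to1$ for every $l\in[m]$.
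\end{thm}

\begin{thm}\label{thm3}
Let $W_l=n^{-1}Y_lY_l^*$, and let $\xi_1,\dots,\xi_m$ be free self-adjoint variables with law $\MP_y$. Then $(W_1,\dots,W_m)\xrightarrow{*}(\xi_1,\dots,\xi_m)$ if and only if $\delta_l\to1$ for every $l\in[m]$. In that case $W_1,\dots,W_m$ are asymptotically free, and the EESD of each $W_l$ converges weakly to $\MP_y$.
\end{thm}

\begin{remark}
The last clause of \cite[Theorem 3]{AA} asserts that asymptotic freeness of the $W_l$ is by itself equivalent to $\delta_l\to1$ for all $l$. Read literally, its ``only if'' part is false. Let every mask keep just the first $\lfloor n/2\rfloor$ columns, so that $\delta_l\to1/2$. Theorem \ref{thm3}, applied to the complete $p\times\lfloor n/2\rfloor$ submatrices, shows that $2W_1,\dots,2W_m$ converge to free variables with law $\MP_{2y}$. The argument given for that direction in \cite{AA} presupposes that each $W_l$ has limit $\MP_y$, and we have made this part of the statement.
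\end{remark}

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{sec4}

We need two lemmas and one fact, which also serve for Theorem \ref{thm3}. The lemmas are proved after the two theorems.

Fix $k\ge1$, $\tau_1,\dots,\tau_k\in[m]$ and $\epsilon_1,\dots,\epsilon_k\in\{1,*\}$. Assume either that $p=n$, or that $k$ is even and $(\epsilon_1,\dots,\epsilon_k)=(1,*,\dots,1,*)$. Put $M_r=X_{\tau_r}^{\epsilon_r}$ and $\widetilde M_r=Y_{\tau_r}^{\epsilon_r}$. Whenever $i\ne j$ and the two entries below exist, our hypotheses give
\begin{equation}\label{eq:theta}
\E\,M_r(i,j)M_s(j,i)=\theta_{rs}:=
\begin{cases}
0&\text{if }\tau_r\ne\tau_s,\\
1&\text{if }\tau_r=\tau_s\text{ and }\epsilon_r\ne\epsilon_s,\\
\rho_{\tau_r}&\text{if }\tau_r=\tau_s\text{ and }\epsilon_r=\epsilon_s.
\end{cases}
\end{equation}

\begin{lemma}\label{lem1}
Let $z=np\sum_l(1-\delta_l)$ be the total number of missing entries, and let $N=\max(p,n)$. Then
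\[
\bigl|\E\Tr(\widetilde M_1\cdots\widetilde M_k)-\E\Tr(M_1\cdots M_k)\bigr|
\le k^{k+1}B_k\,z\,N^{k/2-1}.
\]
\end{lemma}

\begin{lemma}\label{lem2}
We have
\[
n^{-k/2-1}\,\E\Tr(M_1\cdots M_k)
=\sum_{T\in\mathcal T_k}\Bigl(\frac pn\Bigr)^{a(T)}\prod_{(r,s)\in T}\theta_{rs}+O(n^{-1/2}).
\]
\end{lemma}

\begin{fact}[{\cite[Lectures 11 and 12]{NS}}]\label{fact}
If $u_1,\dots,u_k$ are linear combinations of free centred semi-circular variables, then
\begin{equation}\label{eq:semi}
\varphi(u_1\cdots u_k)=\sum_{s=2}^k\varphi(u_1u_s)\,\varphi(u_2\cdots u_{s-1})\,\varphi(u_{s+1}\cdots u_k).
\end{equation}
If $\xi_1,\dots,\xi_m$ are free with law $\MP_y$, then, with the convention $t_{b+1}=k+1$,
\begin{equation}\label{eq:mp}
\varphi(\xi_{l_1}\cdots\xi_{l_k})=\sum_{b=1}^k\ \sum_{\substack{1=t_1<\dots<t_b\le k\\ l_{t_1}=\dots=l_{t_b}}}
y^{b-1}\prod_{j=1}^b\varphi\Bigl(\prod_{t_j<t<t_{j+1}}\xi_{l_t}\Bigr),
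\end{equation}
where the inner product is taken in increasing order of $t$.
\end{fact}

Both identities are the free moment--cumulant formula, sorted by the block containing $1$. Indeed, mixed cumulants of free variables vanish, a centred semi-circular variable has only a second cumulant, and the $b$-th cumulant of $\MP_y$ is $y^{b-1}$.

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
It suffices to prove Theorem \ref{thm2}.

\smallskip\noindent\emph{Necessity.} Convergence gives $\delta_l=\varphi_n(A_lA_l^*)\to\varphi(e_le_l^*)=1$.

\smallskip\noindent\emph{Sufficiency.} By the two lemmas with $p=n$,
\begin{equation}\label{eq:square}
\varphi_n(A_{\tau_1}^{\epsilon_1}\cdots A_{\tau_k}^{\epsilon_k})
=\sum_{T\in\mathcal T_k}\prod_{(r,s)\in T}\theta_{rs}
+O\Bigl(n^{-1/2}+\sum_l(1-\delta_l)\Bigr).
\end{equation}
Build $e_1,\dots,e_m$ from $2m$ free semi-circular variables and put $u_r=e_{\tau_r}^{\epsilon_r}$. Then $\theta_{rs}=\varphi(u_ru_s)$ by \eqref{eq:second} and freeness. Sort the trees in \eqref{eq:square} by the step $s$ at which the first edge is crossed again. Cutting this edge leaves two arbitrary plane trees, toured by the steps $2,\dots,s-1$ and $s+1,\dots,k$. So the sum over trees satisfies the recursion \eqref{eq:semi}, and it equals $1$ for the empty word. By induction on $k$ it equals $\varphi(u_1\cdots u_k)$.
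\end{proof}

Both lemmas come from the expansion
\begin{equation}\label{eq:walk}
\E\Tr(M_1\cdots M_k)=\sum_{\bi}w(\bi),\qquad w(\bi)=\E\prod_{r=1}^kM_r(i_r,i_{r+1}).
\end{equation}
Here $i_r\in[p]$ for odd $r$, $i_r\in[n]$ for even $r$, and $i_{k+1}=i_1$. By H\"older's inequality, $|w(\bi)|\le B_k$.

Regard $\bi$ as a closed walk. Its vertices are the distinct integers among the $i_r$, whether they index rows or columns. Its edges are the distinct unordered pairs $\{i_r,i_{r+1}\}$, loops included. A walk is determined by the pattern of equalities among $i_1,\dots,i_k$, for which there are at most $k^k$ choices, and by the values of its vertices.

If some edge is used only once, the corresponding factor is centred and independent of the rest, so $w(\bi)=0$. Thus a walk of non-zero weight uses each of its edges at least twice. Since its graph stays connected when the loops are removed, it satisfies
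\begin{equation}\label{eq:count}
\#\text{vertices}+\#\text{loops}\ \le\ \#\text{edges}+1\ \le\ k/2+1 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem1}]
The masks delete from \eqref{eq:walk} the walks that use a missing entry at some step, and leave the other terms unchanged. There are at most $kz$ ways to choose the step and the missing entry. This choice fixes either two vertices of the walk, or one vertex carrying a loop. In both cases, by \eqref{eq:count}, a walk of non-zero weight has at most $k/2-1$ further vertices. Hence at most $kz\cdot k^kN^{k/2-1}$ non-zero terms are deleted, each of absolute value at most $B_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Walks with at most $(k+1)/2$ vertices contribute $O(n^{(k+1)/2})$ to \eqref{eq:walk}. By \eqref{eq:count}, any other walk of non-zero weight has $k/2+1$ vertices and $k/2$ edges. Its graph is therefore a tree, and each edge is crossed exactly twice, once in each direction. Root the tree at $i_1$ and order children by their first visits. The walk cannot re-enter a subtree that it has left, so it is the tour of the resulting plane tree.

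Walks of this kind thus correspond bijectively to trees $T\in\mathcal T_k$ with distinct labels on the vertices, taken from $[p]$ at even depth and from $[n]$ at odd depth. Each $T$ has $p^{a(T)}n^{k/2+1-a(T)}+O(n^{k/2})$ such labellings. By \eqref{eq:theta} and the independence of different edges, every labelling has weight $\prod_{(r,s)\in T}\theta_{rs}$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{sec5}

The argument is the same, except that we cut the tree at a vertex instead of an edge.

\begin{proof}[Proof of Theorem \ref{thm3}]
\emph{Necessity.} Convergence gives $\delta_l=\varphi_p(W_l)\to\varphi(\xi_l)=1$.

\smallskip\noindent\emph{Sufficiency.} Fix $l_1,\dots,l_k\in[m]$. We apply the lemmas to the word $X_{l_1}X_{l_1}^*\cdots X_{l_k}X_{l_k}^*$ of length $2k$, for which $\tau_{2t-1}=\tau_{2t}=l_t$. The two steps that cross an edge of a tree start at adjacent depths, so they have opposite parity. Hence $\epsilon_r\ne\epsilon_s$ and $\theta_{rs}=\mathbf 1_{\{\tau_r=\tau_s\}}$ for every $(r,s)\in T$. Since the trace is now divided by $pn^k$, Lemmas \ref{lem1} and \ref{lem2} give
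\begin{equation}\label{eq:rect}
\varphi_p(W_{l_1}\cdots W_{l_k})\longrightarrow
\sum_{T\in\mathcal T_{2k}}y^{a(T)-1}\prod_{(r,s)\in T}\mathbf 1_{\{\tau_r=\tau_s\}} .
\end{equation}

The $t$-th factor $W_{l_t}$ accounts for steps $2t-1$ and $2t$, which enter and leave one vertex of odd depth. Let $v$ be the first child of the root, let $b$ be its degree, and let $1=t_1<\dots<t_b$ be the factors that pass through $v$. Factor $t_j$ leaves $v$ by the edge through which factor $t_{j+1}$ enters, for $j<b$, and factor $t_b$ leaves by the edge through which factor $t_1$ entered. So the edges at $v$ together contribute the indicator of $l_{t_1}=\dots=l_{t_b}$.

Deleting $v$ leaves $b$ plane trees $T_1,\dots,T_b$. The first $b-1$ are rooted at the children of $v$, and the last at the original root. The tree $T_j$ is toured by the factors strictly between $t_j$ and $t_{j+1}$, where $t_{b+1}=k+1$. Given $t_1,\dots,t_b$, every choice of plane trees of these sizes arises exactly once. All their roots have even depth in $T$, so
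\[
a(T)-1=(b-1)+\sum_{j=1}^b\bigl(a(T_j)-1\bigr).
\]
The right side of \eqref{eq:rect} therefore satisfies the recursion \eqref{eq:mp}, and it equals $1$ for the empty word. By induction on $k$ it equals $\varphi(\xi_{l_1}\cdots\xi_{l_k})$. This proves the joint convergence, and with it the asymptotic freeness.

Finally, the $k$-th moment of the EESD of $W_l$ is $\varphi_p(W_l^k)$, which tends to the $k$-th moment of $\MP_y$. Since $\MP_y$ has compact support, convergence of moments implies weak convergence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA} K. Adhikari and D. Ahir. Convergence and asymptotic freeness of missing data matrices. arXiv:2508.10610, 2025.

\bibitem{AB} K. Adhikari and A. Bose. Brown measure and asymptotic freeness of elliptic and related matrices. \emph{Random Matrices Theory Appl.}, 8(2):1950007, 2019.

\bibitem{AGZ} G. W. Anderson, A. Guionnet, and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

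\bibitem{CC} M. Capitaine and M. Casalis. Asymptotic freeness by generalized moments for Gaussian and Wishart matrices. Application to beta random matrices. \emph{Indiana Univ. Math. J.}, 53:397--431, 2004.

\bibitem{D} K. Dykema. On certain free product factors via an extended matrix model. \emph{J. Funct. Anal.}, 112:31--60, 1993.

\bibitem{LS} L. Lov\'asz and B. Szegedy. Limits of dense graph sequences. \emph{J. Combin. Theory Ser. B}, 96:933--957, 2006.

\bibitem{MP} V. A. Mar\v{c}enko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.}, 1:457--483, 1967.

\bibitem{NS} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

\bibitem{SS} J. H. Schenker and H. Schulz-Baldes. Semicircle law and freeness for random matrices with symmetries or correlations. \emph{Math. Res. Lett.}, 12:531--542, 2005. arXiv:math-ph/0505003.

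\bibitem{S} D. Shlyakhtenko. Random Gaussian band matrices and freeness with amalgamation. \emph{Internat. Math. Res. Notices}, (20):1013--1025, 1996.

\bibitem{V} D. Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.}, 104:201--220, 1991.

\bibitem{W} E. P. Wigner. Characteristic vectors of bordered matrices with infinite dimensions. \emph{Ann. of Math.}, 62:548--564, 1955.

\bibitem{Z} Y. Zhu. A graphon approach to limiting spectral distributions of Wigner-type matrices. \emph{Random Structures Algorithms}, 56:251--279, 2020. arXiv:1806.11246.

\end{thebibliography}

\end{document}
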